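\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\erro}{\mathrm{err}_{\mathrm{odd}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calW}{\mathcal W}

\title{Nearly Linear Error Bounds for SGD-trained Neural Networks\\ of Any Width under Adversarial Label Noise}
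\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-hidden-layer leaky ReLU networks trained by online stochastic gradient descent (SGD) on the cross-entropy loss, with isotropic log-concave inputs and arbitrary labels. Frei, Cao and Gu proved that these networks reach classification error $\tilde O(\sqrt{\opt})$ for any width and any initialization, where $\opt$ is the error of the best halfspace. Changing only the step sizes, we improve the error to $O(\opt\log(1/\opt))$, again for any width and any initialization. The bound holds with high probability at the last iterate, after $\tilde O(d/\opt)$ samples. We also show that with small constant step sizes the square root is unavoidable, even for Gaussian inputs. In that regime, however, for smooth symmetric marginals and initializations of norm $O(\opt^{-1/2})$, the odd part $f(x)-f(-x)$ of the trained network has error $\tilde O(\opt)$.
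\end{abstract}

\section{Introduction}

Neural networks trained by SGD tolerate label noise, even when they are large enough to memorize it. How much accuracy does the noise cost? If an adversary corrupts a small fraction of the labels, is the error of the trained network comparable to that fraction, or can it be much larger?

We study these questions when the benchmark is a linear classifier. For a distribution $\calD$ over $(x,y)\in\R^d\times\{\pm1\}$, let
\begin{equation}\label{eq:opt}
\opt:=\min_{\|v\|=1}\P_{(x,y)\sim\calD}\big(y\ne\sgn\ip vx\big).
\end{equation}
\citet{fcg} showed that online SGD with a constant step size trains a leaky ReLU network of any width, from any initialization, to error $\tilde O(\sqrt\opt)$ when the marginal of $x$ is isotropic and log-concave. To our knowledge this has remained the best guarantee for such networks. We prove that with one warm-up step followed by large, exponentially decaying step sizes, the same network reaches error $O(\opt\log(1/\opt))$. No projection, regularization or filtering of samples is used.

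We then ask where the square root comes from when the step size is constant, and give two answers. First, it is not an artifact of the analysis. For Gaussian inputs, the population loss can have stationary points with error $\Omega(\sqrt\opt)$. This does not happen for linear logistic regression, so it is caused by the nonlinearity of the network.

Second, for smooth symmetric marginals the excess error comes entirely from the even part of the network. If the network is trained with a small constant step size and predicts with the sign of $f(x)-f(-x)$, its error is $\tilde O(\opt)$. Thus SGD finds a much better halfspace than the error of the network reveals.

\subsection{Related Work}

\citet{brutzkus} used a perceptron argument to show that leaky ReLU networks of any width learn linearly separable data, and \citet{fcg} extended it to adversarial label noise. \citet{proxy} obtained the same $\sqrt\opt$ rate for smooth activations. For separable data, \citet{sarussi} showed that a leaky ReLU network whose neurons form two clusters has a nearly linear decision boundary, and \citet{lyu} used the linearity of the odd part to study margin maximization on symmetric data. We use both structural facts.

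More is known for linear predictors. Under isotropic log-concave marginals, error $O(\opt)+\eps$ is attained by localization \citep{abl}, with $\tilde O(d/\eps)$ samples \citep{shen}, and by projected SGD on a nonconvex loss \citep{dktz}. For convex losses, \citet{soft} proved an upper bound of $\tilde O(\sqrt\opt)$, and \citet{dktz} showed that the minimizer can have error $\Omega(\opt\log(1/\opt))$. \citet{ji} showed that logistic regression can have error $\Omega(\sqrt\opt)$ for a discontinuous density, but has error $\tilde O(\opt)$ for radially Lipschitz densities. They also attained $O(\opt\log(1/\opt))+\eps$ by following logistic regression with a projected perceptron.

Large step sizes for logistic regression on separable data were analyzed by \citet{wu}. \citet{tyurin} observed that gradient descent turns into a perceptron algorithm as the step size grows, and our first proof uses a quantitative version of this for networks.

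\section{Problem Description and Results}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $a\vee b$ for the maximum, and $a_+=a\vee0$. The positive constants $c,C,\eps_0$ depend only on the slope $\alpha$ and the parameter $K$ introduced below, and $c,C$ may change from line to line. The notation $\tilde O$ hides powers of $\log(1/\eps)$ or $\log(1/\opt)$, but no dependence on $d$. We assume $d\ge2$.

\subsection{Problem Setup}
The model is that of \citet{fcg}:
\[
f_x(W):=\sum_{j=1}^m a_j\sigma(\ip{w_j}x),\qquad \sigma(z)=\max(\alpha z,z),\quad \alpha\in(0,1],
\]
with the convention $\sigma'(0)=1$. The outer weights $a_j\in\{\pm1/\sqrt m\}$ are fixed, and our upper bounds hold for every choice of their signs. Let $\ell(z)=\log(1+\exp(-z))$ and
\[
L(W):=\E\,\ell(yf_x(W)),\qquad \err(W):=\P\big(y\ne\sgn f_x(W)\big).
\]
Given independent samples $(x_t,y_t)\sim\calD$, $t\ge0$, online SGD performs the updates
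\begin{equation}\label{eq:sgd}
W^{(t+1)}=W^{(t)}-\eta_t\,\ell'\big(y_tf_{x_t}(W^{(t)})\big)\,y_t\nabla f_{x_t}(W^{(t)}).
\end{equation}
We put $G_0:=\|W^{(0)}\|_F$ and fix a minimizer $v$ in \eqref{eq:opt}. The upper bounds involve an accuracy parameter $\eps>0$ such that
\begin{equation}\label{eq:eps}
\opt\log(1/\opt)\le\eps\le\eps_0,\qquad\text{and we write}\quad\Lambda:=\log(1/\eps).
\end{equation}
In particular $\opt\le\eps$. Nothing else is assumed about the labels. We use two properties of the marginal $\calD_x$.

\begin{definition}
$\calD_x$ is \emph{$K$-well-behaved}, for $K\ge1$, if its projection on every two-dimensional subspace has a density $p_2$ with $K^{-1}\ind(\|z\|\le1/K)\le p_2(z)\le K\exp(-\|z\|/K)$.
\end{definition}

\begin{definition}
$\calD_x$ is \emph{$K$-smooth} if it has a positive, locally Lipschitz density $p$ whose score $S:=\partial_v\log p$ satisfies $\E\exp(|S|/K)\le2$.
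\end{definition}

\begin{example}\label{ex}
\begin{enumerate}
\item Isotropic log-concave distributions are $K$-well-behaved for an absolute constant $K$ \citep{lv,klt}.
\item The standard Gaussian and the isotropic product Laplace distribution are $K$-smooth for an absolute constant $K$, because their scores are sub-Gaussian. By Jensen's inequality, so is the convolution of any distribution with $N(0,I_d/2)$.
\end{enumerate}
\end{example}

\subsection{Main Results}
Let $F_0\ge0$ be any number with $\P(|f_x(W^{(0)})|>F_0)\le\eps$. Since linear functions of $x$ are sub-exponential, $F_0=CG_0\Lambda$ is always admissible.

\begin{theorem}[Decaying step size]\label{thm:main}
Let $\calD_x$ be isotropic and log-concave, and let $\eps$ satisfy \eqref{eq:eps}. Let the width $m$ and the initialization $W^{(0)}$ be arbitrary. Take any $A\ge m(1+G_0)^2\exp(4F_0)(d/\eps)^{C}$, put $\mu=\eps/(d\Lambda^4)$, and run \eqref{eq:sgd} with
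\[
\eta_0=A,\qquad \eta_t=A^2(1+\mu)^{-t}\quad(t\ge1)
\]
for $T=\lceil3d\Lambda^5/\eps\rceil$ steps. Then, with probability at least $1-\eps\Lambda^{20}$,
\[
\err(W^{(T)})\le C\eps.
\]
\end{theorem}

The error and the number of samples depend on neither the width nor the initialization. These enter only through the scale $A$, which can be taken polynomial in $m$, $d$, $G_0$ and $1/\eps$ whenever $F_0=O(\Lambda)$. We have not optimized the powers of $\Lambda$.

\begin{corollary}[Log-concave distributions]\label{cor:main}
Let $\calD_x$ be isotropic and log-concave with $\opt>0$. For any width and initialization, $T=\tilde O(d/\opt)$ steps of online SGD give $\err(W^{(T)})=O(\opt\log(1/\opt))$ with probability $1-\tilde O(\opt)$. In particular, $\E\,\err(W^{(T)})=\tilde O(\opt)$.
\end{corollary}
\begin{proof}
Take $\eps=\opt\log(1/\opt)$. If $\eps>\eps_0$ the claim is trivial, and otherwise Theorem~\ref{thm:main} applies.
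\end{proof}

We turn to constant step sizes. The theorem of \citet{fcg} holds for every small $\eta$, with a number of iterations proportional to $1/\eta$. The next result shows that no statement of this form can have a better exponent.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha<1$, and suppose that at least one $a_j$ is positive and at least two are negative. For every sufficiently large $r$ there are a distribution with $\calD_x=N(0,I_d)$ and $cr^{-2}\le\opt\le Cr^{-2}$, and weights $W^{(0)}$, such that $\nabla L(W^{(0)})=0$ and $\err(W^{(0)})\ge c\sqrt\opt$. Moreover, for every $h>0$, SGD with constant step size $\eta$ satisfies
\[
\liminf_{\eta\to0}\ \E\min_{t\le h/\eta}\err(W^{(t)})\ge c\sqrt\opt .
\]
\end{theorem}

Such a network nevertheless contains an accurate classifier. Define
\[
\erro(W):=\P\big(y\ne\sgn(f_x(W)-f_{-x}(W))\big).
\]

\begin{theorem}[Constant step size]\label{thm:odd}
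Let $\calD_x$ be $K$-well-behaved and $K$-smooth with an even density, and let $\eps$ satisfy \eqref{eq:eps}. Let $m$ and $W^{(0)}$ be arbitrary, and put $R=\eps^{-1/2}$ and $B=R+G_0$. Run \eqref{eq:sgd} with any constant step size $\eta\le d^{-1}(RB)^{-3}$ for $T=2\lceil RB^2/\eta\rceil$ steps. Then
\[
\frac2T\sum_{t=T/2}^{T-1}\E\,\erro(W^{(t)})\le C\Lambda^3\big(\eps+G_0\,\eps^{3/2}\big).
\]
\end{theorem}

For $\eps=\opt\log(1/\opt)$ and $G_0=O(\opt^{-1/2})$, the right side is $\tilde O(\opt)$. This covers the instance of Theorem~\ref{thm:lower} when each sign occurs among a constant fraction of the $a_j$. Evenness can be dropped if each training sample is replaced by $(-x,-y)$ with probability $1/2$, since this preserves the other two hypotheses and the error of every halfspace.

\subsection{Comparisons with Related Work}
For isotropic log-concave marginals, Theorem 2.6 of \citet{fcg} gives expected error $O(\sqrt\opt\log(1/\opt))$ at some iterate, using $O(d\,\opt^{-2}(1\vee G_0))$ samples. Corollary~\ref{cor:main} improves both dependences on $\opt$ quadratically up to logarithms, removes $G_0$ from the sample size, and holds at the last iterate. Our step sizes lie far outside their range $\eta\le1/d$, and they work by overwriting the initialization. Theorem~\ref{thm:odd} keeps their training algorithm and changes the prediction instead. Their result remains more general in two respects: it allows other losses, and it needs only a soft margin and moment and tail conditions on $\calD_x$.

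The two-phase algorithm of \citet{ji} has the same error as Corollary~\ref{cor:main}. It trains a linear model with two losses and projections, and uses $\tilde O(d/\eps^2)$ samples. Already for $\alpha=1$, Theorem~\ref{thm:main} attains this error with one loss, no projection and $\tilde O(d/\eps)$ samples. Their bound for radially Lipschitz densities is the linear counterpart of Theorem~\ref{thm:odd}. Its proof concerns near-minimizers of a convex risk, whereas we must handle approximate stationary points of a nonconvex one. The specialized halfspace learners of \citet{abl}, \citet{dktz} and \citet{shen} remain better by a factor $\log(1/\opt)$; they do not address the training of networks.

\section{Proof of the Main Results}

We first orient and rescale the neurons. Let $u_j=\sqrt m\sgn(a_j)w_j$, let $\sigma_+=\sigma$ and $\sigma_-(z)=-\sigma(-z)$, and let $\sigma_j$ be $\sigma_\pm$ according to the sign of $a_j$. Write $q=-\ell'(yf_x(W))\in(0,1)$, and let $q_t$ be its value at step $t$. Then $\|W\|_F^2=\frac1m\sum_j\|u_j\|^2$ and
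\begin{equation}\label{eq:u}
f_x(W)=\frac1m\sum_j\sigma_j(\ip{u_j}x),\qquad
u_j^{(t+1)}=u_j^{(t)}+\eta_tq_t\,\sigma_j'(\ip{u_j^{(t)}}{x_t})\,y_tx_t .
\end{equation}
Let $y^*=\sgn\ip vx$, and let $N=\{y\ne y^*\}$ be the event that a label is noisy. We write $\E_t$ for the expectation given samples $0,\dots,t-1$, and $w^\perp$ for the component of $w$ orthogonal to $v$. The following elementary estimates are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:basic}
Let $\calD_x$ be $K$-well-behaved and assume \eqref{eq:eps}. Let $e$ be a unit vector, let $w\neq0$ make angle $\theta$ with $v$, let $\Pi$ be a plane containing $v$ and $w$, and put $\calW=\{y^*\ip wx<0\}$.
\begin{enumerate}[(a)]
\item $\ip ex$ has density at most $C$, and $\P(|\ip ex|>s)\le C\exp(-cs)$. Also $\E\|x\|^4\le Cd^2$, and $\E[Z|\ip ex|]\ge c(\E Z)^2$ for every random variable $Z\in[0,1]$.
\item If $\P(\mathcal A)\le\delta\le1$, then $\E[\ind_{\mathcal A}|\ip ex|^i]\le C\delta\log^i(2/\delta)$ for $i=1,2$. In particular $\E[\ind_N|\ip ex|]\le C\eps$.
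\item $c\theta\le\P(\calW)\le C\theta$. If $e\in\Pi$, then $\E[\ind_\calW|\ip ex|]\le C\theta$.
\item If $e\perp v$, then $\E[\ind_\calW\min(1,\ip ex^2)]\ge c\theta$.
\item If $e\perp v$ and $e\in\Pi$, then the measure $\P(\calW,\ \ip ex\in\cdot\,)$ has density at most $C\theta$.
\item For all vectors $u$ and $\delta\ne0$, $\E\big[|\ip\delta x|\,\ind(|\ip ux|\le|\ip\delta x|)\big]\le C\|\delta\|^2/(\|u\|+\|\delta\|)$.
\end{enumerate}
\end{lemma}

\subsection{Decaying Step Size}

The proof of Theorem~\ref{thm:main} has three steps. We first show that the network follows a perceptron with bounded weights on its updates. We then show that, in units of the current step size, this perceptron stays within distance $\tilde O(d)$ of a cone of angle $O(\eps)$ around $v$. Finally, the randomness of the samples carries it a long way from the origin, after which the step size decays too fast for the label noise to pull it back.

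Throughout this subsection $\calD_x$ is isotropic and log-concave. Put $M=d\Lambda^4$ and $\lambda=C\log(d/\eps)$ with $C$ large. Then $\mu M=\eps$, $T=\lceil3\Lambda/\mu\rceil\le(d/\eps)^2$ and $M\ge c\Lambda\lambda^3$. We use the inequality of \citet{gm}: an isotropic log-concave vector $X$ in $\R^n$ satisfies
\begin{equation}\label{eq:gm}
\P\big(\big|\|X\|-\sqrt n\big|\ge s\sqrt n\big)\le C\exp\big(-c\sqrt n\min(s^3,s)\big)\qquad(s\ge0).
\end{equation}

Let $\pi_\pm$ be the fractions of positive and negative $a_j$. Using the same samples as SGD, define $\omega_1^\pm=y_0x_0$ and, for $t\ge1$,
\[
\omega_t=\pi_+\omega_t^++\pi_-\omega_t^-,\qquad I_t=\ind(y_t\ip{\omega_t}{x_t}<0),\qquad
\omega^\pm_{t+1}=\omega_t^\pm+\eta_tI_t\,\sigma_\pm'(\ip{\omega_t^\pm}{x_t})\,y_tx_t .
\]
We call $t$ a \emph{mistake} if $I_t=1$. All these vectors are almost surely nonzero.

\begin{lemma}\label{lem:couple}
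With probability at least $1-C\eps$, we have $\P_x\big(\sgn f_x(W^{(T)})\ne\sgn\ip{\omega_T}x\big)\le C\eps$.
\end{lemma}
\begin{proof}
Let $\zeta=(\eps/d)^3$. The choice of $A$ gives $\zeta\ge A^{-0.01}$ and $\sqrt mG_0+T\le A^{1/2}$. Also $\eta_T\ge A^2\zeta^2$. Call $x$ \emph{generic at time $t$} if $\|x\|\le1/\zeta$ and $|\ip bx|\ge\zeta\|b\|$ for $b\in\{\omega_t^+,\omega_t^-,\omega_t\}$. Consider the following events:
\begin{enumerate}[(i)]
\item $|f_{x_0}(W^{(0)})|\le F_0$ and $\zeta\le\|x_0\|\le1/\zeta$;
\item $x_t$ is generic at time $t$, for $1\le t<T$;
\item after each mistake $t<T$, the vectors $\omega^+_{t+1},\omega^-_{t+1},\omega_{t+1}$ have norm at least $\zeta\eta_t$.
\end{enumerate}
Each vector in (iii) has the form $b+\eta_tsx_t$, where $b$ is determined by the past and $s$ is one of at most eight fixed numbers with $|s|\ge\alpha$. By Lemma~\ref{lem:basic}(a), events (ii) and (iii) fail with probability at most $C\zeta$ per step. So all three hold with probability $1-C\eps$, and we assume that they do.

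Let $c_j=Aq_0\sigma_j'(\ip{u_j^{(0)}}{x_0})$. Since $q_0\ge\exp(-F_0)/2$, we have $A^{3/4}\le c_j\le A$. We show by induction that, for $1\le t\le T$,
\begin{equation}\label{eq:ind}
u_j^{(t)}=\omega_t^\pm+(c_j-1)y_0x_0+r_{j,t},\qquad\|r_{j,t}\|\le\sqrt mG_0+t,
\end{equation}
where $\pm$ is the sign of $a_j$. For $t=1$ take $r_{j,1}=u_j^{(0)}$.

Assume \eqref{eq:ind} at time $t$ and let $x$ be generic at that time. We claim that $\ip{u_j^{(t)}}x$ has the sign of $\ip{\omega_t^\pm}x$, and that $f_x(W^{(t)})$ has the sign of $\ip{\omega_t}x$ and magnitude at least $\sqrt A$.

If no mistake has occurred before time $t$, then $\omega_t^\pm=y_0x_0$. The claim follows from $|c_j\ip{x_0}x|\ge A^{0.73}$ and $|\ip{r_{j,t}}x|\le A^{0.51}$. Otherwise, (iii) shows that $|\ip{\omega_t^\pm}x|$ and $|\ip{\omega_t}x|$ are at least $\zeta^2\eta_T\ge A^{1.96}$, while $|\ip{u_j^{(t)}-\omega_t^\pm}x|\le2A^{1.02}$. Thus $f_x(W^{(t)})$ is within $2A^{1.02}$ of
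\[
\sigma(\pi_+\ip{\omega_t^+}x)-\sigma(-\pi_-\ip{\omega_t^-}x).
\]
This equals $\ip{\omega_t}x$ times a number in $[\alpha,1]$, and the claim follows again.

Applying the claim to $x_t$, we see that the slopes in the two updates agree and that $|q_t-I_t|\le\exp(-\sqrt A)$. The increments of $u_j$ and $\omega^\pm$ therefore differ by at most $A^2\exp(-\sqrt A)/\zeta\le1$, which completes the induction. Finally, a fresh $x$ is generic at time $T$ with probability $1-C\zeta$.
\end{proof}

It remains to study $z_t:=\omega_t/\eta_t$. We have $z_1=y_0x_0/\eta_1$, so that $\|z_1\|\le\|x_0\|$, and
\[
z_{t+1}=(1+\mu)(z_t+\xi_t),\qquad\xi_t=I_ts_ty_tx_t,
\]
where $s_t$ takes at most four fixed values, all in $[\alpha,1]$. Let $\theta_t$ be the angle between $z_t$ and $v$, and let $H_t=\ip{z_t}v$. Write
\[
z_t^\perp=P_te_t,\qquad z_t-(H_t)_+v=D_tn_t,
\]
with $P_t,D_t\ge0$ and unit vectors $e_t\perp v$ and $n_t$, fixed arbitrarily when they are not determined. Thus $D_t$ is the distance from $z_t$ to the ray through $v$.

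A mistake occurs when exactly one of $N$ and $\calW$ (for $w=z_t$) holds. Lemma~\ref{lem:basic} therefore gives
\begin{align}
c\theta_t\le\E_tI_t&\le C\theta_t+\eps, & \E_t[I_t|\ip{e_t}{x_t}|]&\le C(\theta_t+\eps),\label{eq:d1}\\
\E_t\ip{\xi_t}v&\ge c\theta_t^2-C\eps, & \E_t\ip{\xi_t}{n_t}&\le-c\theta_t+C\eps,\label{eq:d2}\\
\E_t\|\xi_t^\perp\|^2&\ge d(c\theta_t-\eps), & \E_t\|\xi_t\|^2&\le Cd\Lambda^2(\theta_t+\eps).\label{eq:d3}
\end{align}
For the lower bound in \eqref{eq:d1}, add the inequalities $\E_tI_t\ge\P(\calW)-\opt$ and $\E_tI_t\ge\opt$. In \eqref{eq:d2}, the noisy labels cost at most $C\eps$ by (b), and the first bound follows from (a) and (c). For the second, note that $y^*\ip{n_t}x<0$ on $\calW$. Moreover $\E[\ind_\calW|\ip{n_t}x|]\ge c\theta_t$, by (d) if $H_t>0$ and by (a) and (c) otherwise. To get \eqref{eq:d3}, sum (d) and (b) over orthonormal bases of $v^\perp$ and $\R^d$ respectively.

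The two bounds in \eqref{eq:d2} explain the improvement. The first is the type of estimate used by \citet{fcg}, and it is informative only for $\theta_t\gtrsim\sqrt\eps$. The second is informative down to $\theta_t\approx\eps$; a similar comparison underlies the perceptron phase of \citet{ji}. We exploit it through an exponential drift argument in the style of \citet{hajek}.

Call sample $t$ \emph{regular} if $|\ip{n_t}{x_t}|\vee|\ip v{x_t}|\le\lambda$ and $\|x_t\|\le2\sqrt d+\lambda$, where $n_0:=v$. By Lemma~\ref{lem:basic}(a) and \eqref{eq:gm}, this fails with conditional probability at most $(\eps/d)^4$.

\begin{lemma}\label{lem:cone}
There is a constant $k$ such that, with probability at least $1-\eps$, all samples $t<T$ are regular and $Q_t:=D_t-k\eps H_t\le M$ for all $t\le T$.
\end{lemma}
\begin{proof}
We will choose $k$ large and then $\eps_0\le1/k$ small. As a function of $z_t$, the quantity $Q_t$ is positively homogeneous and $2$-Lipschitz. Call $t$ \emph{active} if $M/2\le Q_t\le M$. At an active time $D_t\ge M/4$ and $\theta_t\ge k\eps/2$. Since $\|D_tn_t+\xi_t\|\le D_t+\ip{n_t}{\xi_t}+\|\xi_t\|^2/(2D_t)$, we then have
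\[
Q_{t+1}-Q_t\le(1+\mu)X_t+\eps,\qquad X_t:=\ip{n_t-k\eps v}{\xi_t}+2\|\xi_t\|^2/M .
\]
Let $Y_t=(1+\mu)X_t\ind(\text{sample $t$ is regular})+\eps$ at active times, and $Y_t=0$ otherwise. Because $\E_tX_t^2\le C$, the indicator changes the mean by at most $C\eps^2$. At an active time, \eqref{eq:d2} and \eqref{eq:d3} give
\[
\E_tY_t\le-c\theta_t+C\eps+C(\theta_t+\eps)/\Lambda^2
\]
with constants independent of $k$. For $k$ large and $\eps_0$ small, this is at most $-c\theta_t/2$. Also $|Y_t|\le C\lambda I_t+\eps$, so $\E_tY_t^2\le C\lambda^2\theta_t$. It follows that $\E_t\exp(c'Y_t/\lambda^2)\le1$ for a small constant $c'$. By Markov's inequality, the probability that $\sum_tY_t>M/4$ over some interval of times in $[1,T)$ is at most $T^2\exp(-c'M/(4\lambda^2))\le\eps/2$.

Suppose that no such interval exists and that all samples are regular. This has probability at least $1-\eps$. Then $Q_1<M/2$, and $Q_s<M/2$ implies $Q_{s+1}\le3M/4$. To exceed $M$, the process would have to gain more than $M/4$ over an interval of active times, which we have excluded.
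\end{proof}

Lemma~\ref{lem:cone} makes the angle small once $H_t$ is large. The next lemma shows that $H_t$ does become large.

\begin{lemma}\label{lem:escape}
Fix a constant $k'\ge1$, on which $C$ and $\eps_0$ may depend. With probability at least $1-C\eps\Lambda^{19}$, we have $H_t\ge k'M$ for some $t\le T_1:=\lceil1/\mu\rceil$.
\end{lemma}
\begin{proof}
If $d\le\Lambda^3$, call sample $t\ge1$ \emph{exceptional} when its label is noisy. If $d>\Lambda^3$, call it exceptional when $\|x_t'\|^2<d/8$, where $x_t'$ is the component of $x_t$ orthogonal to $v$ and $e_t$. In both cases the conditional probability of this is at most $\eps\Lambda^3/d$. In the second case this follows from \eqref{eq:gm} in dimension $d-2$.

Let $\tau$ be the first $t\ge1$ such that $H_t\ge k'M$, or $Q_t>M$, or $t=T_1$, or sample $t-1$ is exceptional. The event $\{t<\tau\}$ is determined by samples $0,\dots,t-1$. On this event $D_t\le2M$, and so $H_t\ge-2M$, $\|z_t\|\le CM$ and $P_t\le CM\theta_t$. Also $\E\|z_\tau\|^2\le CM^2+C\,\E\max_{t<T}\|x_t\|^2\le CM^2$.

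For $t<\tau$, the estimates \eqref{eq:d1}--\eqref{eq:d3} give
\[
\E_t[H_{t+1}-H_t]\ge c\theta_t^2-C\eps,\qquad
\E_t[P_{t+1}^2-P_t^2]\ge cd\theta_t-CM(\theta_t^2+\eps).
\]
We sum over $1\le t<\tau$ and use $\eps T_1\le2M$. The first inequality yields $\E\sum_{t<\tau}\theta_t^2\le CM$, and the second then yields
\begin{equation}\label{eq:sumtheta}
\E\sum_{t<\tau}\theta_t\le CM^2/d=Cd\Lambda^8 .
\end{equation}

Next we bound $\E\tau$ by adding up the waiting times between mistakes. The angle is constant between mistakes. By \eqref{eq:d1}, a wait at angle $\theta$, truncated at $T_1$, has mean at most $\min(T_1,C/\theta)$. Projecting on a plane through $v$ shows that $\P(\theta_1\le s)\le Cs$, so the first wait has mean at most $C\log T_1\le CM$. After a mistake $t$ with $t+1<\tau$, the angle is at least $cP_{t+1}/M$. Let $J_t$ be the indicator that $t$ is a mistake on a sample that is not exceptional. Then
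\[
\E\tau\le CM(1+\Sigma),\qquad\Sigma:=\E\sum_{t<\tau}\frac{J_t}{P_{t+1}\vee\eps}.
\]

Suppose that $d\le\Lambda^3$. If $J_t=1$, then $\calW$ holds and
$P_{t+1}\ge|P_t+s_ty_t\ip{e_t}{x_t}|\ge\alpha|\ip{e_t}{x_t}-b|$,
where $b$ is one of at most eight numbers determined by the past. Parts (c) and (e) of Lemma~\ref{lem:basic} give $\E_t[J_t/(P_{t+1}\vee\eps)]\le C\Lambda\theta_t$. By \eqref{eq:sumtheta}, $\Sigma\le C\Lambda^{12}$.

Suppose that $d>\Lambda^3$. At a mistake, $P':=P_{t+1}/(1+\mu)$ satisfies
$P'^2=(P_t+s_ty_t\ip{e_t}{x_t})^2+s_t^2\|x_t'\|^2$. Hence $P'-|P_t+s_ty_t\ip{e_t}{x_t}|\ge\alpha^2\|x_t'\|^2/(2P')$. At other times $P_{t+1}\ge P_t$. So for every $t$,
\[
\frac{cd\,J_t}{P_{t+1}\vee\eps}\le P_{t+1}-P_t+I_t|\ip{e_t}{x_t}| .
\]
Summing and using \eqref{eq:d1} and \eqref{eq:sumtheta}, we get $\Sigma\le C\Lambda^8$.

In both cases $\E\tau\le CM\Lambda^{12}$. Therefore $\P(\tau=T_1)\le C\eps\Lambda^{12}$, and an exceptional sample occurs before $\tau$ with probability at most $(\eps\Lambda^3/d)\E\tau\le C\eps\Lambda^{19}$. By Lemma~\ref{lem:cone}, $\P(Q_\tau>M)\le\eps$. Outside these events $H_\tau\ge k'M$.
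\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b_t=\ind(y_t\ne y_t^*)\min(\lambda,|\ip v{x_t}|)$. These variables are i.i.d.\ in $[0,\lambda]$ with mean at most $C\eps$. Only a noisy label can make $\ip{\xi_t}v$ negative, so $H_{t+1}\ge(1+\mu)(H_t-b_t)$ when sample $t$ is regular.

Let $\tau^*$ be the first time at which $H_t\ge k'M$, capped at $T_1$, and put $Z=\sum_{i\ge0}(1+\mu)^{-i}b_{\tau^*+i}$. The samples from time $\tau^*$ onward are again i.i.d. Since $\exp(s)\le1+2s$ on $[0,1]$,
\[
\E\exp(Z/\lambda)\le\exp(2\E Z/\lambda)\le\exp(C_1M/\lambda),
\]
where $C_1$ does not depend on $k'$. Thus $Z\le(C_1+1)M$ with probability at least $1-\eps$. Take $k'=C_1+2$. On this event and those of Lemmas~\ref{lem:cone} and~\ref{lem:escape},
\[
H_T\ge(1+\mu)^{T-T_1}M\ge M/\eps,\qquad\tan\theta_T=\frac{D_T}{H_T}\le k\eps+\frac M{H_T}\le(k+1)\eps .
\]
If the event of Lemma~\ref{lem:couple} also holds, Lemma~\ref{lem:basic}(c) gives $\err(W^{(T)})\le\opt+C\theta_T+C\eps\le C\eps$. The total failure probability is at most $C\eps\Lambda^{19}\le\eps\Lambda^{20}$.
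\end{proof}

\subsection{Constant Step Size}

We now work under the hypotheses of Theorem~\ref{thm:odd}, where the neurons need not cluster. Write $f(x)=f_x(W)$, $G=\|W\|_F$ and $\bar u=\frac1m\sum_ju_j$. The odd part of the network is linear:
\begin{equation}\label{eq:odd}
f(x)-f(-x)=(1+\alpha)\ip{\bar u}x .
\end{equation}
Define the surrogate risk, the mean update of neuron $j$, and a measure of stationarity by
\[
\calE=\E q,\qquad g_j=\E[q\,\sigma_j'(\ip{u_j}x)\,yx],\qquad\Delta=\frac1m\sum_j\|u_j\|\|g_j\| .
\]
The key lemma says that, near a stationary point, the error of the odd part is roughly the \emph{square} of the surrogate risk. We prove it by differentiating the loss along the shear $x\mapsto x+s\ip exv$, which any first layer can implement.

\begin{lemma}\label{lem:shear}
For every $W$, with $\beta=\calE+\eps$, we have $\erro(W)\le\eps+C\Lambda^3\beta\,(\Delta+\beta+\eps G)$.
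\end{lemma}
\begin{proof}
Write $\bar u^\perp=\|\bar u^\perp\|e$ with $e\perp v$ a unit vector, and write $x=z+sv$ with $z\perp v$. We integrate by parts in $s$, separately over $s>0$ and $s<0$. All terms are integrable, because $f$ is Lipschitz and $x$ and $S$ are sub-exponential. The boundary terms at $s=0$ add up to $p(z)[\ell(-f(z))-\ell(f(z))]=p(z)f(z)$. Hence
\begin{equation}\label{eq:ibp}
\int_{v^\perp}\ip ezf(z)p(z)\,dz
=\E\big[\ip ex\,y^*\ell'(y^*f)\,\partial_vf\big]+\E\big[\ip ex\,S\,\ell(y^*f)\big].
\end{equation}

Since $p$ is even, \eqref{eq:odd} shows that the left side equals $\frac{1+\alpha}2\|\bar u^\perp\|\Phi(0)$, where $\Phi(s)=\int_{v^\perp}\ip ez^2p(z+sv)\,dz$. The function $\Phi$ is continuous because $\E[\ip ex^2|S|]<\infty$. It is at least $c$ for almost every small $s$ because $\calD_x$ is well-behaved. So the left side of \eqref{eq:ibp} is at least $c\|\bar u^\perp\|$.

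For the first term on the right, we use $-y^*\ell'(y^*f)=qy+\ind_Ny^*$ and $\partial_vf=\frac1m\sum_j\sigma_j'(\ip{u_j}x)\ip{u_j}v$. In particular $|\partial_vf|\le G$. The term has absolute value at most
\[
\Big|\frac1m\sum_j\ip{u_j}v\ip{g_j}e\Big|+G\,\E[\ind_N|\ip ex|]\le\Delta+C\eps G .
\]

For the second term, we split according to whether $|\ip exS|\le C\Lambda^2$. The sub-exponential tails and Cauchy--Schwarz bound it by $C\Lambda^2\,\E\ell(y^*f)+C\eps(1+G)$. Next, $\E\ell(y^*f)\le L+\E[\ind_N|f|]\le L+C\eps G$. Convexity gives $\ell(yf)\le\ell(\Lambda)+q(\Lambda-yf)$, and homogeneity gives $\E[qyf]=\frac1m\sum_j\ip{u_j}{g_j}$. Hence $L\le\eps+\Lambda\calE+\Delta$. Altogether,
\begin{equation}\label{eq:perp}
\|\bar u^\perp\|\le C\Lambda^3(\Delta+\beta+\eps G).
\end{equation}

It remains to bound $\|\bar u\|$ from below. If $y^*\ip{\bar u}x\le1$, then by \eqref{eq:odd} we have $y^*f\le1$ at one of the points $x$ and $-x$. Therefore
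\[
\P(y^*\ip{\bar u}x\le1)\le2\P(y^*f\le1)\le2\big(\opt+\calE/|\ell'(1)|\big)\le C\beta .
\]
We may assume that $\beta$ is below a small constant, since otherwise the lemma is trivial. Then $\bar u\ne0$; let $\theta$ be its angle with $v$. The probability on the left is at least $c\theta$, and also at least $c\min(1,1/\|\bar u\|)$. So $\theta\le\pi/2$ and $\|\bar u\|\ge c/\beta$, which gives $\theta\le C\beta\|\bar u^\perp\|$. Now apply \eqref{eq:perp} and $\erro\le\opt+C\theta$.
\end{proof}

We next bound $G$, $\calE$ and $\Delta$ along the trajectory, with a subscript $t$ denoting evaluation at $W^{(t)}$. Parts (i) and (ii) below come from a proxy convexity inequality in the sense of \citet{proxy}. Part (iii) is a form of the correlation argument of \citet{fcg}. Note that $2RB^2\le\eta T\le4RB^2$.

\begin{lemma}\label{lem:regret}
(i) $\P(\max_{t\le T}G_t>CB)\le C\eps$. (ii) $\E L_{t_0}\le C/R$ for some $t_0<T/2$. (iii) $\sum_{t<T}\E\calE_t^2\le C\eps T$.
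\end{lemma}
\begin{proof}
Let $V_t=\frac1m\sum_j\|u_j^{(t)}-Rv\|^2$, $\bar s_t=\frac1m\sum_j\sigma_j'(\ip{u_j^{(t)}}{x_t})\in[\alpha,1]$ and $f_t=f_{x_t}(W^{(t)})$. By \eqref{eq:u} and the convexity of $\ell$,
\begin{align*}
V_{t+1}-V_t&\le2\eta q_t\big(y_tf_t-R\bar s_ty_t\ip v{x_t}\big)+\eta^2\|x_t\|^2\\
&\le2\eta\big(\ell(R\bar s_ty_t\ip v{x_t})-\ell(y_tf_t)\big)+\eta^2\|x_t\|^2 .
\end{align*}
The first loss on the right is at most $\gamma_t:=\ell(\alpha R|\ip v{x_t}|)+R|\ip v{x_t}|\ind(y_t\ne y_t^*)$. The $\gamma_t$ are i.i.d., with $\E\gamma_t\le C/R+CR\eps\le C/R$ and $\E\gamma_t^2\le CR^2$. For every $t\le T$,
\[
V_t+2\eta\sum_{i<t}\ell(y_if_i)\le B^2+Y,\qquad Y:=\sum_{i<T}\big(2\eta\gamma_i+\eta^2\|x_i\|^2\big).
\]
Here $\E Y\le CB^2$ and $\operatorname{Var}Y\le C\eta^2TR^2\le C\eps B^4$. Since $G_t\le R+\sqrt{V_t}$, Chebyshev's inequality gives (i). Taking expectations gives (ii), and also $\E G_T\le CB$.

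For (iii), parts (a) and (b) of Lemma~\ref{lem:basic} give
\[
\E_t\ip{\bar u_{t+1}-\bar u_t}v\ge\eta\big(\alpha\,\E_t[q_t|\ip v{x_t}|]-C\eps\big)\ge\eta(c\calE_t^2-C\eps).
\]
Sum over $t<T$, and use $\|\bar u\|\le G$ and $B\le\eta T\eps$.
\end{proof}

The usual descent lemma does not bound $\Delta$, because $L$ is not smooth where a neuron vanishes. We get around this with a potential in which small neurons are damped. The damping is used only in the analysis.

\begin{lemma}\label{lem:descent}
$\sum_{t=T/2}^{T-1}\E[\Delta_t^2\,\ind(G_t\le CB)]\le C\eps T$.
\end{lemma}
\begin{proof}
Let $\rho=1/(RB)$, $\kappa(u)=\|u\|^2/(\|u\|^2+\rho^2)$ and $\chi(u)=\kappa(u)u$. Then $\|u-\chi(u)\|\le\rho$ and $\kappa(u)\le\|u\|/\rho$. The Jacobian
\[
\nabla\chi(u)=\kappa(u)I+\frac{2\rho^2uu^\top}{(\|u\|^2+\rho^2)^2}
\]
is $C/\rho$-Lipschitz in operator norm and satisfies $\kappa(u)I\preceq\nabla\chi(u)\preceq2I$. Let $\tilde f,\tilde L,\tilde g_j$ be the quantities $f,L,g_j$ for the network with neurons $\chi(u_j)$. The two networks have the same activation patterns, and $\E(\tilde f-f)^2\le C\rho^2$. Hence $|\tilde L-L|\le C\rho$ and $\|\tilde g_j-g_j\|\le C\rho$.

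For vectors $u$ and $\delta$, homogeneity gives
\[
\sigma_j(\ip{\chi(u+\delta)}x)-\sigma_j(\ip{\chi(u)}x)=\sigma_j'(\ip ux)\ip{\chi(u+\delta)-\chi(u)}x+\kappa(u+\delta)\,\mathcal R,
\]
where $|\mathcal R|\le|\ip\delta x|\,\ind(|\ip ux|\le|\ip\delta x|)$. By Lemma~\ref{lem:basic}(f), the right side differs from $\sigma_j'(\ip ux)\ip{\nabla\chi(u)\delta}x$ by at most $C\|\delta\|^2/\rho$ in $L^1(\calD_x)$. Since $|\ell'|\le1$ and $\ell''\le1/4$, moving each $u_j$ by $\delta_j$ increases $\tilde L$ by at most
\[
-\frac1m\sum_j\ip{\nabla\chi(u_j)\tilde g_j}{\delta_j}+\frac C\rho\max_j\|\delta_j\|^2 .
\]

For an SGD step, $\E_t\delta_j=\eta g_j$ and $\|\delta_j\|\le\eta\|x_t\|$. The bounds on $\nabla\chi$ give $\ip{\nabla\chi(u_j)\tilde g_j}{g_j}\ge\frac12\kappa(u_j)\|g_j\|^2-\|\tilde g_j-g_j\|^2$. Put $\Gamma=\frac1m\sum_j\kappa(u_j)\|g_j\|^2$. Because $\eta d\le\rho^3$,
\[
\E_t\tilde L_{t+1}\le\tilde L_t-\tfrac\eta2\Gamma_t+C\eta\rho^2 .
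\]
We sum from the time $t_0$ of Lemma~\ref{lem:regret}(ii) and use $1/R\le\eta T\rho^2$. This gives $\sum_{t=T/2}^{T-1}\E\Gamma_t\le CT\rho^2$. Finally, $\|u_j\|\le\sqrt{\kappa(u_j)}\|u_j\|+\rho$ and $\|g_j\|\le C$, so $\Delta\le G\sqrt\Gamma+C\rho$. The lemma follows since $B^2\rho^2=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Choose $t$ uniformly from $\{T/2,\dots,T-1\}$. By Lemma~\ref{lem:regret}(i), the event $G_t>CB$ contributes at most $C\eps$ to the expected error. On its complement we apply Lemma~\ref{lem:shear} and Cauchy--Schwarz, with the second moment bounds of Lemmas~\ref{lem:regret}(iii) and~\ref{lem:descent}. This yields
\[
\E\,\erro(W^{(t)})\le C\eps+C\Lambda^3\sqrt\eps\,\big(\sqrt\eps+\eps B\big)\le C\Lambda^3\big(\eps+G_0\eps^{3/2}\big).\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

A leaky ReLU has different slopes on the two sides of its kink, so the two classes exert unequal forces on the decision boundary. We balance these forces with an even term, which displaces the boundary by about $\sqrt\opt$. In this subsection $x_1,x_2$ are the first two coordinates of $x\sim N(0,I_d)$, and $e_1,e_2$ are the coordinate vectors.

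\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the $w_j$ with $a_j>0$ be equal positive multiples of $e_1$. Split the others as evenly as possible into two groups, consisting of equal positive multiples of $e_2$ and of $-e_2$. Since $\sigma(z)+\sigma(-z)=(1-\alpha)|z|$, for any $b>0$ we can choose the multiples so that
\[
f_x(W^{(0)})=\sigma(rx_1)-b|x_2| .
\]
Let $y$ be $\sgn x_1$, flipped with probability $\nu_+$ when $x_1>0$ and with probability $\nu_-$ when $x_1<0$. With $\varphi(z)=1/(1+\exp(-z))$, we have
\[
\psi(x):=\E[qy\mid x]=
\begin{cases}
\varphi(b|x_2|-rx_1)-\nu_+,&x_1>0,\\
\nu_--\varphi(-b|x_2|-\alpha r|x_1|),&x_1<0.
\end{cases}
\]
The rows of $\nabla L(W^{(0)})$ are multiples of $\E[\psi\sigma'(x_1)x]$ and $\E[\psi\sigma'(\pm x_2)x]$. As $\psi$ depends only on $x_1$ and $|x_2|$, they all vanish provided that
\begin{equation}\label{eq:stat}
\E[\psi\,(x_1)_+]=0,\qquad\E[\psi\,(-x_1)_+]=0,\qquad\E[\psi\,|x_2|]=0 .
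\end{equation}

The first two equations hold if we set
\[
\nu_+=\frac{\E[\varphi(b|x_2|-rx_1)(x_1)_+]}{\E(x_1)_+},\qquad
\nu_-=\frac{\E[\varphi(-b|x_2|-\alpha rx_1)(x_1)_+]}{\E(x_1)_+}.
\]
These are continuous in $b$. The substitution $x_1=s/r$ shows that both are of order $r^{-2}$, uniformly for bounded $b$. The same substitution and dominated convergence give
\[
\lim_{r\to\infty}r\sqrt{2\pi}\,\E[\psi|x_2|]=\E\Big[|x_2|\big(\ell(-b|x_2|)-\alpha^{-1}\ell(b|x_2|)\big)\Big].
\]
The right side is continuous in $b$, is negative at $b=0$ because $\alpha<1$, and tends to $+\infty$ with $b$. Fix $0<b_1<b_2$ at which it is negative and positive respectively. For large $r$, the intermediate value theorem gives $b\in[b_1,b_2]$ satisfying the third equation in \eqref{eq:stat}.

For large $r$ the halfspace $e_1$ is Bayes optimal, so $\opt=(\nu_++\nu_-)/2$ is of order $r^{-2}$. The network predicts $-1$ on $\{0<x_1<b|x_2|/r\}$. Hence
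\[
\err(W^{(0)})\ge(1-\nu_+)\arctan(b/r)/\pi\ge c\sqrt\opt .
\]

Every row of $W^{(0)}$ is nonzero. For Gaussian $x$, any unit vector $e$ and any wedge $\calW$ of angle $\theta$, we have $\E[\ind_\calW|\ip ex|]\le C\theta$. So $\nabla L$ is Lipschitz on a ball around $W^{(0)}$, with some constant $L'$. Write $W^{(t)}-W^{(0)}=-\eta\sum_{i<t}\nabla L(W^{(i)})+\Xi_t$, where $\Xi_t$ is a martingale. Doob's inequality gives $\E\max_{t\le h/\eta}\|\Xi_t\|_F^2\le4\eta hd$. Up to and including the first exit from the ball, Gronwall's inequality gives $\|W^{(t)}-W^{(0)}\|_F\le\exp(L'h)\max_{i\le t}\|\Xi_i\|_F$ for $t\le h/\eta$. Therefore $\max_{t\le h/\eta}\|W^{(t)}-W^{(0)}\|_F\to0$ in probability as $\eta\to0$. Since $f_x(W^{(0)})\ne0$ almost surely, $\err$ is continuous at $W^{(0)}$, and the last claim follows.
\end{proof}

\section{Discussion}
With suitable step sizes, online SGD trains a leaky ReLU network of any width and initialization to within a logarithmic factor of the error of the best halfspace. With a small constant step size the error of the network can be of order $\sqrt\opt$, while for smooth symmetric marginals its odd part is nearly optimal.

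Several questions remain. We do not know whether the factor $\log(1/\opt)$ can be removed for the cross-entropy loss. The step sizes of Theorem~\ref{thm:main} make the network behave like two neurons, and it would be interesting to obtain the same rate while the neurons stay diverse. Theorem~\ref{thm:lower} concerns a particular initialization and small steps over a horizon proportional to $1/\eta$. It leaves open whether a random initialization, or a tuned constant step size with a much longer run, can beat $\sqrt\opt$.

\appendix
\section{Proof of Lemma~\ref{lem:basic}}\label{app}

(a) The density and tail bounds follow by integrating the upper bound on $p_2$, and the tail bound gives the moment bound. For the last claim, $\E[Z|\ip ex|]\ge s(\E Z-Cs)$ for every $s>0$. Take $s=\E Z/(2C)$.

(b) Split the expectation at $|\ip ex|=C\log(2/\delta)$ and integrate the tail bound.

(c) In the plane $\Pi$, the set $\calW$ consists of two opposite sectors of angle $\theta$. Integrate the bounds on $p_2$ in polar coordinates.

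(d) The part of $\calW$ whose projection on $\Pi$ has norm at most $1/K$ has probability at least $c\theta$, and $|\ip vx|\le\theta$ on it. Projecting on the span of $v$ and $e$ gives $\P(|\ip vx|\le\theta,\ |\ip ex|\le s)\le4K\theta s$. For a small constant $s$, it follows that $\P(\calW,\ |\ip ex|>s)\ge c\theta/2$.

(e) For $\theta>\pi/4$ use (a). Otherwise $|\ip vx|\le2\theta|\ip ex|$ on $\calW$, so the density at $s$ is at most $4K\theta|s|\exp(-|s|/K)\le C\theta$.

(f) If $\|\delta\|\ge\|u\|$, use $\E|\ip\delta x|\le C\|\delta\|$. Otherwise, in a plane containing $u$ and $\delta$, the event lies in two sectors of angle at most $C\|\delta\|/\|u\|$. Integrate as in (c). \qed

\end{document}
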